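# Download Cost of Database Privacy for Fixed Queries and Long Messages: The Gap Between Conditional Disclosure of Multiple Secrets and Symmetric PIR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the download that must be added to a private information retrieval (PIR) scheme to protect the undesired messages from an honest user, when the databases and the queries cannot be changed. Symmetric PIR (SPIR) protects the undesired messages jointly. Conditional disclosure of multiple secrets (CDMS), as defined by Wang and Ulukus, protects them one at a time. We show that the two problems have different costs, and determine the order of the largest possible difference for long messages. Consider queries for which PIR downloads at most $d$ bits per message bit, and require every $t$ undesired messages to be perfectly hidden. For a fixed number $N$ of databases, the worst-case additional download is $\Theta(\min\{t,d\}^{1-1/N})$ as $\min\{t,d\}$ grows. Both bounds cover nonlinear schemes. For two databases, CDMS costs at most $d+5$, SPIR costs at most $d+2\sqrt{3d}+3$, and a square-root term is necessary for some queries. For $K=2^{N-1}$ messages and minimum upload cost, the optimal download of SPIR is at least $2-o(1)$ times that of CDMS as $N$ grows.

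## I. Introduction

In symmetric private information retrieval (SPIR) [2], $N$ non-colluding databases store the same $K$ messages of $L$ bits each. A user obtains one message while hiding its index from each database, and the databases hide all other messages from the user. Dropping the second requirement gives private information retrieval (PIR). The queries account for the *upload cost* $U$, and the answers account for the *download cost* $D$.

In [3], the optimal download cost of SPIR with unrestricted upload is shown to be $\frac{NL}{N-1}$. In [5], this cost is shown to remain the same if the undesired messages are only protected one at a time. In [4], the minimum upload cost is found with unrestricted download. Several methods turn PIR schemes into SPIR schemes. The general transformation of [2] uses an additional database, and that of [6] applies when the decoder is a fixed linear map. Other methods use the structure of a particular scheme. The most recent example is [7], which achieves a total cost of $2^{O((\log\log K)^2)}$ for $N=2$ and $L=1$.

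Conditional disclosure of secrets (CDS) [2] is the usual tool in such transformations. A single long secret can be disclosed under any condition at constant cost per secret bit [8], and converse techniques are developed in [9]. Wang and Ulukus [1] extend CDS to conditional disclosure of multiple secrets (CDMS). They describe the queries by a colored bipartite graph and minimize the download on that graph. They also state that CDMS with one secret disclosed at a time is equivalent to two-database SPIR [1, Thm. 1]. This is correct if the undisclosed secrets are protected jointly. However, the security constraint of CDMS in [1] is imposed on each secret separately, and Example 1 below shows that this changes the cost. The SPIR cost results of [1] use the joint constraint and are not affected. We are led to a question which, to our knowledge, has not been studied: *on a given graph, how much download does each kind of database privacy cost?*

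In this paper, we determine the worst-case answer up to constant factors, for fixed $N$, long messages and an honest user. Let $d$ be the download per message bit of PIR on the graph.

- Protecting the messages one at a time adds only a constant.
- Protecting them jointly adds $O(d^{1-1/N})$, and some graphs require this much.
- Protecting every $t$ of them adds $\Theta(\min\{t,d\}^{1-1/N})$ in the worst case, for large $\min\{t,d\}$.

In particular, as $d$ grows, any PIR scheme on a graph can be made perfectly symmetric with the same queries and $1+o(1)$ times the download per message bit. The scheme need not be linear. Finally, when $N$ grows with $K$, we separate CDMS from SPIR by a factor of at least $2-o(1)$ at minimum upload, even if the graph is chosen optimally.

## II. Problem Formulation

### A. Query Graphs

The messages $W_1,\dots,W_K$ are independent and uniform on $\{0,1\}^L$, and $N,K\ge2$. The databases share a finite-valued common randomness $\mathcal R$, which is independent of the messages and unknown to the user. We write $\log$ for $\log_2$.

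Extending the bipartite graphs of [1], a *query graph* $G$ consists of finite query sets $\mathcal Q_1,\dots,\mathcal Q_N$, a set of *links* $\mathcal E\subseteq\mathcal Q_1\times\dots\times\mathcal Q_N$, and a *color* $k(q)\in[K]$ for each link $q$. To retrieve $W_k$, the user draws a link $q$, independently of $(W_{1:K},\mathcal R)$, from a distribution $P_k$ whose support is the set of links of color $k$. The user sends $q_i$ to database $i$. We require

$$\text{[user privacy]}\qquad P_k(q_i=a)=P_{k'}(q_i=a)>0,\quad \forall i,\ \forall a\in\mathcal Q_i,\ \forall k,k'. \tag{1}$$

Hence, every query lies on links of all colors. The upload cost is $U=\sum_i\log|\mathcal Q_i|$.

Every SPIR scheme has a query graph, since one tuple of queries cannot serve two messages. A PIR scheme has one whenever its queries jointly determine $k$. This can always be arranged with $2\log K$ more uploaded bits, by appending additive shares of $k$ modulo $K$ to two of the queries.

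### B. Levels of Database Privacy

Database $i$ responds to $q_i$ with an answer $A_i(q_i)$, which is a function of $(W_{1:K},\mathcal R)$ with values in a finite set $\mathcal A_i$. Answers have fixed length, so that $D=\sum_i\log|\mathcal A_i|$. Let $A(q)=(A_1(q_1),\dots,A_N(q_N))$. On every link $q$, we require

$$\text{[reliability]}\qquad H(W_{k(q)}\mid A(q))=0, \tag{2}$$

$$[t\text{-privacy}]\qquad I(W_{\mathcal T};A(q))=0,\quad\forall\,\mathcal T\subseteq[K]\setminus\{k(q)\},\ |\mathcal T|\le t. \tag{3}$$

As in [1], the user is honest, so nothing is required on tuples that are not links.

Let $d_t=d_t(G)$ be the infimum of $D/L$ over all message lengths and all schemes on $G$ that satisfy (2) and (3). Then $1\le d_0\le d_1\le\dots\le d_{K-1}$. The case $t=0$ is PIR, and the case $t=K-1$ is SPIR. For $N=2$, the case $t=1$ is the CDMS configuration of [1] with its security constraint as written. We call this case CDMS for every $N$.

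## III. Main Results

We begin with the first graph considered in [1].

**Example 1.** Let $N=2$, $K=3$ and $\mathcal Q_1=\mathcal Q_2=\mathbb Z_3$. The link $(x,y)$ has color $k$ when $x+y=k-1$. The optimal SPIR download cost is $3L$, and $2L$ bits of common randomness are needed [1, Thm. 2].

Now let the messages lie in $\mathbb F_4=\{0,1,\gamma,\gamma^2\}$, and let the two databases answer

$$A_x=W_1+\gamma^{x}W_2+\gamma^{2x}W_3,\qquad B_y=\gamma W_1+\gamma^{2y}W_2+\gamma^{y}W_3 .$$

For $x+y=0,1,2$, the ratios of the coefficients of $B_y$ to those of $A_x$ are $(\gamma,1,1)$, $(\gamma,\gamma^2,\gamma)$ and $(\gamma,\gamma,\gamma^2)$, respectively. Thus, the answers are equivalent to the desired message and one combination of the other two messages with both coefficients nonzero. Each undesired message alone is independent of this pair. Therefore, CDMS is achieved with $D=2L$ and no common randomness.

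The next two theorems show how large such a gap can be.

**Theorem 1.** *For every $N\ge2$ and all positive integers $j,n$ with $n\ge j^N$, there are query graphs with arbitrarily large $K$ such that $n-1\le d_0\le n+2$ and*

$$d_t\ \ge\ n-1+\tfrac12\,j^{N-1},\qquad j^N\le t\le K-1. \tag{4}$$

**Theorem 2.** *For an integer $m\ge2$, let $\theta=\left(\frac m{m-1}\right)^{N-1}$ and $\kappa=m^{N-1}+(N-1)m^{N-2}$. On every query graph,*

$$d_t\ \le\ d_0+\kappa+\frac{\theta(N-1)}{m}\,(t+1),\qquad 1\le t\le K-1, \tag{5}$$

$$d_{K-1}\ \le\ \theta d_0+\kappa+\frac{\theta(N-1)}{m}\,2d_0 . \tag{6}$$

**Corollary 1.** *Fix $N$. As $\min\{t,d\}\to\infty$,*

$$\sup_{G:\ d_0\le d,\ K>t}(d_t-d_0)=\Theta\!\left(\min\{t,d\}^{1-1/N}\right).$$

*As $d\to\infty$, the largest gap between SPIR and CDMS satisfies*

$$\sup_{G:\ d_1\le d}(d_{K-1}-d_1)=\Theta\!\left(d^{1-1/N}\right).$$

**Proof:** We have $\theta=1+O(1/m)$ and $\kappa=O(m^{N-1})$. Taking $m=\lceil t^{1/N}\rceil+1$ in (5) gives $d_t-d_0=O(t^{1-1/N})$. Taking $m=\lceil d^{1/N}\rceil+1$ in (6) gives $d_{K-1}-d_0=O(d^{1-1/N})$. Both upper bounds follow, since $d_t$ is nondecreasing in $t$.

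For the first lower bound, apply Theorem 1 with $n=\lfloor d\rfloor-2$ and $j=\lfloor\min\{t,n\}^{1/N}\rfloor$. For the second, (5) with $m=2$ gives $d_1\le d_0+c_N$ for a constant $c_N$. Apply Theorem 1 with $n=\lfloor d-c_N\rfloor-2$ and $j=\lfloor n^{1/N}\rfloor$. ∎

**Corollary 2.** *For two databases, every query graph satisfies*

$$d_1\le d_0+5,\qquad d_{K-1}\le d_0+2\sqrt{3d_0}+3 .$$

*For every positive integer $j$, some graph has $d_1\le j^2+7$ and $d_{K-1}\ge j^2+\frac j2-1$.*

**Proof:** Take $m=2$ in (5). For $N=2$, the right side of (6) equals $d_0+\frac{3d_0}{m-1}+(m-1)+2$, and we take $m-1=\lceil\sqrt{3d_0}\,\rceil$. For the last claim, take $n=j^2$ in Theorem 1. ∎

**Remark 1.** Theorem 2 holds on every graph, so it also bounds the gaps between the optimal download costs at any given upload cost. Theorem 1 concerns particular graphs. It does not show that the gap remains unbounded for fixed $N$ when the graph is optimized.

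**Remark 2.** The schemes in Theorem 2 use a message length exponential in the number of queries, and we do not optimize their common randomness. We make no such achievability claim for $L=1$. The converse (4) holds for every $L$.

## IV. Download Cost on a Fixed Query Graph

### A. Converse: Proof of Theorem 1

We construct a graph on which almost the whole answer of database 1 is needed just to carry messages. Database privacy then forces many pairs of answers of database 2 to be dependent, and short answers cannot support this much dependence. The observation that two answers which decode the same message with a common partner must overlap also underlies the converses in [1], [9].

**The graph.** Let $p=j^2$ and let $M\ge2n(2p+n)$ be an integer. Define

$$\mathcal X_1=S_{2p}\times[M],\qquad \mathcal X_2=[2p+n],\qquad \mathcal X_i=[j]\quad(3\le i\le N),$$

where $S_{2p}$ is the set of permutations of $[2p]$. Let $\mathcal Z=\mathcal X_3\times\dots\times\mathcal X_N$, which consists of one empty tuple if $N=2$.

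Each $x\in\mathcal X_1$ has its own $n$ messages $W_x=(W_{x,1},\dots,W_{x,n})$, so $K=n|\mathcal X_1|$. Since $p|\mathcal Z|=j^N\le n$, we can fix an injection $\lambda:[p]\times\mathcal Z\to[n]$. It defines $p$ disjoint blocks

$$V_{x,b}=(W_{x,\lambda(b,z)})_{z\in\mathcal Z},\qquad b\in[p],$$

of $j^{N-2}$ messages each. For each $x$, with first component $\sigma$, and each $z\in\mathcal Z$, we define the following *core tuples*:

1. $(x,\sigma(2b-1),z)$ and $(x,\sigma(2b),z)$, both of color $(x,\lambda(b,z))$, for $b\in[p]$.
2. $(x,2p+l,z)$, of color $(x,l)$, for $l\in[n]$.

To obtain user privacy, let $\mathcal Q_i=\mathcal X_i\times\mathbb F_2^K$ for $i=1,2$, and $\mathcal Q_i=\mathcal X_i$ for $i\ge3$. Let $e_k$ denote the $k$th unit vector. For every $v\in\mathbb F_2^K$, the graph contains two kinds of links:

- Each core tuple $(x,y,z)$ gives a *core link* $((x,v),(y,v),z)$ of the same color.
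- Each $(x,y,z)\in\prod_i\mathcal X_i$ and each $k$ give an *auxiliary link* $((x,v),(y,v+e_k),z)$ of color $k$.

Fix $0<\eta<1/\max_i|\mathcal X_i|$. Let $\mu_{k,i}$ be the $i$th marginal of a uniform core tuple of color $k$. To retrieve message $k$, the user chooses $v$ uniformly. With probability $\eta$, the user takes the core link of a uniform core tuple of color $k$. Otherwise, the user takes an auxiliary link of color $k$, drawing its components in the sets $\mathcal X_i$ independently from the positive distributions $(1/|\mathcal X_i|-\eta\mu_{k,i})/(1-\eta)$. Each query is then uniform, so (1) holds.

For PIR, database 1 answers $(x,v)$ with $W_x$ and $\sum_kv_kW_k$. Database 2 answers $(y,v')$ with $\sum_kv'_kW_k$, and the other databases send nothing. Hence, $d_0\le n+2$.

**The answer of database 1.** Consider any reliable scheme, and measure entropies in units of $L$. Let $r_i=\log|\mathcal A_i|/L$ and $d=\sum_ir_i$. We may assume $d\le2n$, since otherwise both lower bounds in the theorem hold.

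Let $A_x$ and $B_y$ be the answers of databases 1 and 2 to $(x,0)$ and $(y,0)$. Let $C$ consist of the answers of databases $3,\dots,N$ to all of their queries, and let $F^*=(C,(B_y)_{y\in\mathcal X_2})$. As the messages are independent,

$$\sum_xI(W_x;F^*)\le H(F^*)\le(2p+n)d\le|\mathcal X_1|.$$

By the core tuples of the second type, $W_x$ is a function of $(A_x,F^*)$. Thus, $H(A_x|F^*)\ge H(W_x|F^*)=n-I(W_x;F^*)$. Averaging over a uniform $x$,

$$0\le\mathbb E\,I(A_x;F^*)\le r_1-n+1. \tag{7}$$

This proves $d_0\ge n-1$. With $\delta=d-n+1$, it also gives

$$r_2+\dots+r_N\le\delta. \tag{8}$$

**Dependence between the answers of database 2.** Choose $x$ uniformly, with first component $\sigma$. Independently, choose a uniform permutation $\tau$ of $[p]$, and set

$$y_{2a-1}=\sigma(2\tau(a)-1),\qquad y_{2a}=\sigma(2\tau(a)),\qquad a\in[p].$$

Then $(y_1,\dots,y_{2p})$ is a uniform permutation of $[2p]$. All entropies below are computed for fixed $(x,\tau)$, and $\mathbb E$ averages over $(x,\tau)$.

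Let $F_l=(C,B_{y_1},\dots,B_{y_l})$ and $h_l=\mathbb E\,H(B_{y_l}|F_{l-1})$. Exchanging $y_l$ and $y_{l+1}$ preserves the distribution of the permutation, so $\mathbb E\,H(B_{y_{l+1}}|F_{l-1})=h_l$. Therefore,

$$\mathbb E\,I(B_{y_l};B_{y_{l+1}}|F_{l-1})=h_l-h_{l+1}\ge0. \tag{9}$$

We bound the following quantity from both sides:

$$\Sigma=\sum_{a=1}^{j}\mathbb E\,H(V_{x,\tau(a)}\mid A_x,F_{2a-2}).$$

Fix $a\le j$, and write $B=B_{y_{2a-1}}$, $B'=B_{y_{2a}}$ and $F=F_{2a-2}$. Then,

$$H(V_{x,\tau(a)}|A_x,F)\le I(B;B'|A_x,F)\le I(B;B'|F)+I(A_x;B,B'|F).$$

The first inequality holds because the block is a function of $(A_x,B,F)$ and also of $(A_x,B',F)$. The second follows from $I(B;B'|A_x,F)\le I(B;B',A_x|F)$ and the chain rule.

We now sum over $a$ and average. By (9), the first terms on the right add up to at most $h_1\le r_2$. By the chain rule, the second terms add up to at most $\mathbb E\,I(A_x;F^*)$. Using (7),

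$$\Sigma\le r_2+r_1-n+1\le\delta. \tag{10}$$

**Use of database privacy.** Suppose that the scheme is $t$-private with $t\ge j^N$. The query $(x,0)$ lies on a link whose message is not in $W_x$. By (3), $A_x$ is independent of the $j^N$ messages in $V_{x,1:p}$.

Fix $x$ and $\tau(1),\dots,\tau(a-1)$, which fixes the collection $F=F_{2a-2}$. The blocks $V_{x,\tau(1)},\dots,V_{x,\tau(a-1)}$ are functions of $(A_x,F)$. Hence,

$$\sum_{b\notin\{\tau(1),\dots,\tau(a-1)\}}H(V_{x,b}|A_x,F)\ \ge\ H(V_{x,1:p}|A_x,F)\ \ge\ j^N-H(F).$$

The index $\tau(a)$ is uniform over the at most $p$ nonnegative terms of this sum. Moreover, $H(F)\le2(a-1)r_2+j\sum_{i\ge3}r_i$. Summing over $a\le j$, and using $p=j^2$ and (8),

$$\Sigma\ \ge\ \frac1p\Big(j^{N+1}-j(j-1)r_2-j^2\sum_{i\ge3}r_i\Big)\ \ge\ j^{N-1}-\delta. \tag{11}$$

Together, (10) and (11) give $\delta\ge j^{N-1}/2$, which is (4). ∎

### B. Achievability: Proof of Theorem 2

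As in [2], we run a PIR scheme on masked messages and disclose the mask of the desired message. We need to disclose this mask using only the given queries. For (6), we also need to generate the masks from a short seed without losing perfect privacy.

Let $\Omega=\prod_{i=2}^N\mathbb Z_m^{\mathcal Q_i}$. An index $\omega\in\Omega$ is a tuple of functions $\omega_i:\mathcal Q_i\to\mathbb Z_m$. Given a link $q$, we call $\omega$ *exposed* if $\omega_i(q_i)=0$ for some $i\ge2$, and *hidden* otherwise. Every link has exactly $L_0=|\Omega|/\theta$ hidden indices.

The following lemma adapts coded caching [10]. Database 1 acts as the broadcast, and the other databases act as caches. The pads, and the secret sharing used afterwards, come from [11]. The indexing is of the type in [12], and the use of several caches per user is as in [13]. Coded caching was used to build two-database PIR, without database privacy, in [14].

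**Lemma 1.** *Let $\mathbb F$ be a finite field, $\mathcal S$ a finite set, and $g_1,\dots,g_K:\mathcal S\to\mathbb F$ arbitrary functions. Suppose that the databases share seeds $s(\omega)\in\mathcal S$ for $\omega\in\Omega$. With fresh common randomness, they can send signals of total length*

$$L_0\Big(\kappa\log|\mathbb F|+\frac{\theta(N-1)}m\log|\mathcal S|\Big) \tag{12}$$

*such that, on every link of color $k$:*

1. *The user can compute $g_k(s(\omega))$ for all $\omega$.*
2. *The distribution of the signals given the seeds depends only on the exposed seeds and on the values $g_k(s(\omega))$ at the hidden indices.*

**Proof:** For $2\le i\le N$, $\omega\in\Omega$ and $c=(c_2,\dots,c_N)\in(\mathbb Z_m\setminus\{0\})^{N-1}$, draw independent uniform pads $\xi_i(\omega,c)\in\mathbb F$. For $y\in\mathcal Q_2\times\dots\times\mathcal Q_N$, let $\omega^{y,c}$ be obtained from $\omega$ by adding $c_i$ to the entry $\omega_i(y_i)$ for each $i$. Database 1 sends, for all $(\omega,c)$,

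$$\Psi(\omega,c)=\sum_{i=2}^N\xi_i(\omega,c)+\sum_{\substack{y:\ (q_1,y)\in\mathcal E\\ \omega_i(y_i)=0\ \forall i\ge2}}g_{k(q_1,y)}\big(s(\omega^{y,c})\big). \tag{13}$$

Database $i\ge2$ sends $s(\omega)$ and all $\xi_i(\omega,c)$, for every $\omega$ with $\omega_i(q_i)=0$. Thus, the seeds received are exactly the exposed ones.

Database 1 sends $|\Omega|(m-1)^{N-1}=L_0m^{N-1}$ field elements. Each other database sends $L_0m^{N-2}$ field elements and $\theta L_0/m$ seeds. This gives (12).

Let $y^*=(q_2,\dots,q_N)$. First, consider an $\omega$ with $\omega_i(q_i)=0$ for all $i\ge2$. The user has all the pads in (13). If a term has $y\ne y^*$, then $y_i\ne q_i$ for some $i$, so $\omega^{y,c}_i(q_i)=0$ and its seed is exposed. Removing these terms leaves $g_k(s(\omega^{y^*,c}))$. As such $\omega$ and $c$ vary, $\omega^{y^*,c}$ runs over the hidden indices. This proves the first claim. It also shows that these symbols $\Psi(\omega,c)$ are functions of the received pads and the quantities listed in the second claim.

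For any other $\omega$, the symbol $\Psi(\omega,c)$ contains a pad that is not sent and appears nowhere else. These symbols are jointly uniform and independent of the seeds and of all other signals. This proves the second claim. ∎

Fix a PIR scheme on $G$ with $D/L=d$. Since decoding has zero error, we can fix its common randomness and make it deterministic. By repetition, its message length $\ell$ can be made arbitrarily large. We regard its messages as elements of $\mathbb F=\mathbb F_{2^\ell}$, where $2^\ell\ge\max\{K,|\Omega|\}$. On a link $q$, its answers form a function

$$a_q:\mathbb F^K\to\mathcal A,\qquad|\mathcal A|=2^{d\ell},$$

and $a_q(X)$ determines $X_{k(q)}$.

The messages of the new schemes lie in $\mathbb F^{L_0}$. Let $\pi:\mathbb F^\Omega\to\mathbb F^{L_0}$ be given by a Vandermonde matrix with distinct evaluation points. Any $L_0$ of its columns are independent. Hence, for every link,

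$$\pi\text{ is a bijection of the hidden coordinates once the exposed coordinates are fixed.} \tag{14}$$

**Proof of (5).** Let $\mathcal S$ be the set of polynomials of degree at most $t$ over $\mathbb F$. Let $g_1,\dots,g_K$ be the evaluations at $K$ distinct points. Draw the seeds independently and uniformly, and set

$$Z_k=\pi\big((g_k(s(\omega)))_{\omega\in\Omega}\big),\qquad X_k=W_k+Z_k.$$

The databases run the PIR scheme on each of the $L_0$ coordinates of $X_{1:K}$, and also send the signals $Y$ of Lemma 1. On a link of color $k$, the user obtains $X_k$ and $Z_k$, and hence $W_k$.

Let $\mathcal T\subseteq[K]\setminus\{k\}$ with $|\mathcal T|\le t$. Condition on the exposed seeds and on all values $g_k(s(\omega))$. Any $t+1$ evaluations of a uniform seed are independent and uniform. Thus, the values $g_{k'}(s(\omega))$, for $k'\in\mathcal T$ and hidden $\omega$, remain independent and uniform. By (14), $Z_{\mathcal T}$ is uniform under this conditioning. By the second claim of Lemma 1, $Z_{\mathcal T}$ is then uniform given $Y$.

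Since the messages are uniform, $X_{1:K}$ is independent of the seeds and pads. Therefore, $W_{\mathcal T}=X_{\mathcal T}-Z_{\mathcal T}$ is uniform given $(X_{1:K},Y)$, which determines all the answers. This proves (3).

The download is $L_0d\ell$ plus (12), with $\log|\mathcal S|=(t+1)\ell$. Dividing by $L_0\ell$ and letting $d$ approach $d_0$ gives (5). ∎

For SPIR, the seeds above would be as long as the whole database. The next lemma provides seeds that are only about twice as long as the PIR answers. To make privacy exact for nonlinear schemes, we let the distribution of the seed depend on the messages. We use two standard facts [15, Chs. 1 and 10]:

- *Centerpoint theorem.* For any multiset of $J$ points in $\mathbb R^\Delta$, there is a point $\zeta$ such that every closed halfspace containing $\zeta$ contains at least $J/(\Delta+1)$ of the points.
- *Sauer–Shelah bound for halfspaces.* Closed halfspaces whose boundaries pass through a fixed point of $\mathbb R^\Delta$ have VC dimension at most $\Delta$. They therefore cut out at most $(J+1)^\Delta$ subsets of $J$ points.

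**Lemma 2.** *There are a set $\mathcal S$ with $\log|\mathcal S|=2d\ell+O(\log\ell)$, a map $g=(g_1,\dots,g_K):\mathcal S\to\mathbb F^K$, and distributions $\rho_w$ on $\mathcal S$ for $w\in\mathbb F^K$, with the following property. For every link $q$, the distribution of $a_q(w+g(s))$, where $s\sim\rho_w$, does not depend on $w$. The implied constant depends only on $G$.*

**Proof:** Let $\Delta=|\mathcal E||\mathcal A|$ and $J=|\mathbb F|^K$. Define $\phi:\mathbb F^K\to\mathbb R^\Delta$ by letting coordinate $(q,\alpha)$ of $\phi(X)$ be $1$ if $a_q(X)=\alpha$, and $0$ otherwise. Let $\zeta$ be a centerpoint of the $J$ points $\phi(X)$. For nonzero $u\in\mathbb R^\Delta$, let

$$\mathcal H_u=\{X\in\mathbb F^K:\langle u,\phi(X)-\zeta\rangle\ge0\}.$$

There are at most $(J+1)^\Delta$ distinct such sets, and each has density at least $1/(\Delta+1)$.

We use the usual $\varepsilon$-net sampling argument. Let $|\mathcal S|=\lceil(\Delta+1)^2\ln(J+1)\rceil$, whose logarithm is $2d\ell+O(\log\ell)$. Choose the vectors $g(s)$ independently and uniformly. The probability that some translate $w+g(\mathcal S)$ misses some $\mathcal H_u$ is at most

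$$J(J+1)^\Delta e^{-|\mathcal S|/(\Delta+1)}<1.$$

Fix $g$ so that every translate meets every $\mathcal H_u$.

For each $w$, no hyperplane can then strictly separate $\zeta$ from the points $\phi(w+g(s))$. Hence, $\zeta$ lies in their convex hull, and there is a distribution $\rho_w$ with

$$\sum_s\rho_w(s)\,\phi(w+g(s))=\zeta .$$

Coordinate $(q,\alpha)$ of this equation says that $a_q(w+g(s))=\alpha$ with probability $\zeta_{q,\alpha}$, for every $w$. ∎

**Proof of (6).** Take $\mathcal S$, $g$ and $\rho_w$ from Lemma 2. The databases proceed as follows:

1. For each $k$, they choose $\widetilde W_k$ uniformly from $\pi^{-1}(W_k)$, by adding an independent uniform element of $\ker\pi$ to a fixed preimage. Write $\widetilde W(\omega)=(\widetilde W_k(\omega))_{k\in[K]}$.
2. Independently for each $\omega$, they draw $s(\omega)\sim\rho_{\widetilde W(\omega)}$. For this purpose, $\mathcal R$ contains an independent sample from $\rho_w$ for every pair $(\omega,w)$. Thus, $\mathcal R$ itself is independent of the messages.
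3. For each $\omega$, they run the PIR scheme on $X(\omega)=\widetilde W(\omega)+g(s(\omega))$. They also send the signals of Lemma 1.

On a link $q$ of color $k$, the user obtains every $X_k(\omega)$ and every $g_k(s(\omega))$. This gives $\widetilde W_k$, and then $W_k=\pi(\widetilde W_k)$.

Next, we verify privacy. Define

$$O(\omega)=\begin{cases}\big(a_q(X(\omega)),\,s(\omega)\big),&\omega\text{ exposed},\\ \big(a_q(X(\omega)),\,g_k(s(\omega))\big),&\omega\text{ hidden}.\end{cases}$$

By Lemma 1, the distribution of all the answers, given $\widetilde W_{1:K}$ and the seeds, depends only on $(O(\omega))_{\omega}$. Given $\widetilde W_{1:K}$, the variables $O(\omega)$ are independent, and their distributions are as follows:

- For exposed $\omega$, the distribution depends only on $\widetilde W(\omega)$.
- For hidden $\omega$, the first component has a fixed distribution by Lemma 2. It determines $X_k(\omega)$, and the second component equals $X_k(\omega)-\widetilde W_k(\omega)$. Thus, the distribution depends only on $\widetilde W_k(\omega)$.

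Let $\Gamma$ consist of $\widetilde W_k$ and the exposed coordinates of all other $\widetilde W_{k'}$. Let $W_{\bar k}$ denote all the undesired messages. We have shown that $W_{\bar k}\to\Gamma\to A(q)$ is a Markov chain. The vectors $\widetilde W_1,\dots,\widetilde W_K$ are independent and uniform on $\mathbb F^\Omega$, so (14) gives $I(W_{\bar k};\Gamma)=0$. Consequently, $I(W_{\bar k};A(q))=0$.

The download is $|\Omega|d\ell=\theta L_0d\ell$ plus (12). Dividing by $L_0\ell$, letting $\ell\to\infty$, and then letting $d$ approach $d_0$ gives (6). ∎

## V. Separation at Minimum Upload Cost for $K=2^{N-1}$

In this section, the graph is no longer prescribed and $N$ grows with $K$. For $K=2^{N-1}$, the minimum upload cost is one bit per database [4].

**Theorem 3.** *Let $K=2^{N-1}$. Every query graph with $U\le N$ has $d_0\ge K/2$ and $d_{K-1}\ge K-1$. One such graph has*

$$d_1\le\frac{NK}{2(N-1)}+N,$$

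*and this bound is achieved with message length $L=2(N-1)$.*

**Corollary 3.** *For $K=2^{N-1}$ and minimum upload cost, as $N\to\infty$, the optimal download per message bit is $(\frac12+o(1))K$ for CDMS and at least $K-1$ for SPIR.*

**Proof of Theorem 3:** We start with the converse. Each query lies on $K$ links of different colors, so $\prod_{i'\ne i}|\mathcal Q_{i'}|\ge K$ for every $i$. Since $\prod_i|\mathcal Q_i|\le2K$, each database has at most two queries. The answers to all queries determine all messages, so $2D\ge KL$.

For SPIR, fix a link $q$ of color $k$. Then $H(W_{\bar k}|A(q))=(K-1)L$. The answers to the remaining queries, at most one per database, remove this uncertainty. Hence, $D\ge(K-1)L$.

For achievability, let every $q\in\mathbb F_2^N$ be a link. Its color is its class $[q]$ modulo the all-one vector $\mathbf 1$. The user chooses uniformly between the two links of the desired color, so (1) holds.

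We first give a PIR scheme. For $z\in\mathbb F_2^N$ and $i\in[N-1]$, let $w(z,i)$ be a bit of the message with index $[z+e_i]$. This labels $2(N-1)$ bits of each message. Set $w(z,N)=\sum_{i<N}w(z,i)$. Database $i$ sends the $K$ bits $w(z,i)$ with $z_i=q_i$.

The desired bits are those with $z=q+e_i+\mathbf 1$ or $z=q+e_i$. In the first case, $z_i=q_i$ and the bit is received directly. In the second case, all $w(z,i')$ with $i'\ne i$ are received, and their sum is $w(z,i)$. The download is $NK$ bits.

To protect each message, regard the messages as elements of $\mathbb F_K^2$, and fix an additive isomorphism $\iota$ from $\mathbb F_2^N/\{0,\mathbf 1\}$ to $\mathbb F_K$. The databases share independent uniform $\alpha_1,\dots,\alpha_N,\beta\in\mathbb F_K^2$. They run the PIR scheme on

$$X_k=W_k+Z_k,\qquad Z_k=\sum_i\alpha_i+\iota(k)\beta .$$

Database $i$ also sends $Y_i=\alpha_i+\iota([q_ie_i])\beta$. This adds $NL$ bits to the download. For $k=[q]$, the signals $Y_i$ sum to $Z_k$, so the user recovers $W_k$.

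The signals $Y_{1:N}$ are independent of $\beta$. Thus, for $k'\ne k$, the mask $Z_{k'}=Z_k+(\iota(k')-\iota(k))\beta$ is uniform given $Y_{1:N}$. Since $X_{1:K}$ is independent of the common randomness, $W_{k'}=X_{k'}-Z_{k'}$ is uniform given $(X_{1:K},Y_{1:N})$. This proves $1$-privacy. ∎

Example 1 and Theorem 3 show that CDMS and SPIR can have different optimal download costs once the upload is limited, although they agree for unlimited upload [5]. Whether the gap between their optimal costs is unbounded for two databases, with the graph chosen freely at each upload cost, remains open.
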